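\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\laprop}{\textsc{LaProp}}
\newcommand{\adam}{\textsc{Adam}}
\newcommand{\amsgrad}{\textsc{AMSGrad}}

\title{The LaProp Regret Bound: A Short Proof from the Next Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Ziyin, Wang and Ueda for the optimizer \laprop. Pairing each gradient with the next iterate splits the linearized regret exactly into three parts, and each part gives one term of the bound. The momentum is never squared, and no double sum has to be estimated. The first two terms keep their original constants. The third is multiplied by $1-\nu$ in the data-dependent bound and by $\sqrt{1-\nu}$ in the worst-case bound, where $\nu$ is the adaptivity parameter.
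\end{abstract}

\section{Introduction}

Adaptive optimizers with momentum are standard tools in deep learning, and they are commonly justified by a regret bound on convex problems. Most proofs of such bounds descend from the analyses of \adam\ and \amsgrad\ \cite{kingma,reddi}. These proofs produce several error terms that have to be split and recombined, and the bookkeeping has caused mistakes more than once \cite{reddi,phuong}. Ziyin, Wang and Ueda \cite{laprop} introduced \laprop, which normalizes a gradient before adding it to the momentum. Their main theorem, proved along the same lines, bounds the regret by $O(\sqrt T)$ with no condition linking the momentum parameter $\mu$ to the adaptivity parameter $\nu$.

In this paper, we prove that theorem by a shorter route, based on two observations. First, if the gradient $g_t$ is paired with the next iterate $\theta_{t+1}$, the error is proportional to $g_t$ itself and can be summed directly. Second, the old momentum is a rescaled step that has already been taken, so the assumed bound on the distance between iterates controls it.

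This work makes three contributions: (1) a self-contained proof of Theorem~1 of Ref.~\cite{laprop}, consisting of one identity and three independent estimates; (2) a smaller third term in the bound, which the same proof yields without extra work; (3) a clarification of two points that Ref.~\cite{laprop} leaves implicit, namely the bias correction under a decaying momentum and the position of the comparator.

Section~\ref{sec:framework} reviews the existing arguments and defines the algorithm, and section~\ref{sec:theory} states the results. The proofs are in appendix~\ref{app:proofs}, and two extensions are in appendix~\ref{app:ext}.

\section{Conceptual Framework}\label{sec:framework}

Let $\ell_1,\ell_2,\dots$ be differentiable convex functions on $\mathbb R^d$, which may all be equal, and let $g_t:=\nabla\ell_t(\theta_t)$. For a comparator $\theta^*$, put $x_t:=\theta_t-\theta^*$. Convexity gives
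\begin{equation}\label{eq:convex}
R(T):=\sum_{t=1}^T\big(\ell_t(\theta_t)-\ell_t(\theta^*)\big)\le\sum_{i=1}^d\sum_{t=1}^T g_{t,i}\,x_{t,i}.
\end{equation}
The coordinates can therefore be treated separately, and we drop the index $i$ when one coordinate is fixed.

\subsection{Gradient Descent}

For the update $x_{t+1}=x_t-\lambda_tg_t$, the analysis in Ref.~\cite{zinkevich} expands $x_{t+1}^2$, solves for $g_tx_t$, and sums by parts with the increasing weights $1/\lambda_t$. One can instead start from
\begin{equation}\label{eq:split}
g_tx_t=g_tx_{t+1}+g_t(x_t-x_{t+1}).
\end{equation}
This split is classical in the analysis of mirror descent \cite{beck} and of follow-the-leader methods \cite{kalai}, and a version of it is used for an optimistic variant of \amsgrad\ in Ref.~\cite{optams}. We borrow both the split and the summation by parts. For gradient descent the two starting points lead to the same computation. For \laprop\ they leave different error terms.

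\subsection{Adaptive Methods with Momentum}

Refs.~\cite{kingma,reddi,phuong,laprop} all expand the square. This leaves a remainder that is quadratic in the momentum $m_t$, and a cross term $m_{t-1}x_t$. Young's inequality splits the cross term into a squared distance and a second quadratic remainder. The two remainders are merged, and are then converted to a bound in terms of the gradients by unrolling a moving average and exchanging a double sum.

The cleanest alternative we know is that of Alacaoglu, Malitsky, Mertikopoulos and Cevher \cite{alacaoglu}, for \amsgrad\ and related methods. They begin by solving the momentum recursion for $g_t$, and they note in their section~3.1 that, without a projection, $m_{t-1}$ is a rescaled displacement. We use both of these ideas. Their argument covers projections and constant momentum, which ours does not. It still needs a separate lemma to sum the squared momenta. It also telescopes the products $m_tx_t$, which for \laprop\ would carry the possibly non-monotone weights $s_t$ defined below.

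The short proof for \adam\ in Ref.~\cite{defossez} concerns smooth nonconvex problems, and the results on \laprop\ in Ref.~\cite{patitucci} concern gradient spikes and stationary points. We know of no earlier proof of the \laprop\ regret bound other than the original one.

\subsection{\laprop}

Starting from $m_0=n_0=0$, \laprop\ updates each coordinate by
\begin{align}
n_t&=\nu n_{t-1}+(1-\nu)g_t^2, & s_t&=\sqrt{n_t/(1-\nu^t)},\label{eq:s}\\
m_t&=\mu_tm_{t-1}+(1-\mu_t)\,g_t/s_t, & \theta_{t+1}&=\theta_t-\lambda_tm_t/c_t.\label{eq:m}
\end{align}
As in the proof in Ref.~\cite{laprop}, the numerical stabilizer $\epsilon$ is set to zero. If $s_t=0$ then $g_t=0$, and we read $g_t/s_t$ as $0$.

The bias correction $c_t$ is called $c_m$ in Ref.~\cite{laprop}. Throughout, it may be \emph{any nondecreasing sequence in $[1-\mu,1]$}, where $\mu=\mu_1$. This includes the choice $c_t=1-\mu^t$ in Proposition~1 of that paper, and also $c_t=1-\mu_1\cdots\mu_t$ and $c_t=1$.

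\section{Mathematical Properties and Regret Analysis}\label{sec:theory}

We need one elementary property of the two moving averages. It is a crude form of the update bound of Ref.~\cite{laprop}, and we prove it again in the appendix.

\begin{proposition}\label{prop:avg}
(Bounds for the moving averages) Let $\nu,\mu_t\in[0,1)$ and $\|g_t\|_\infty\le G_\infty$ for all $t$. Then $s_t\le G_\infty$ and $|m_t|\le1/\sqrt{1-\nu}$ in every coordinate.
\end{proposition}

\begin{theorem}\label{thm:main}
(Regret of \laprop) Let the losses be convex with $\|g_t\|_\infty\le G_\infty$, and let any two of the points $\theta^*,\theta_1,\dots,\theta_{T+1}$ be within distance $D$ in $\|\cdot\|_\infty$. Take $\mu,\nu\in[0,1)$, $\zeta\in(0,1)$ and $\lambda>0$, with $\lambda_t=\lambda/\sqrt t$ and $\mu_t=\mu\zeta^{t-1}$. Suppose that $s_{t,i}/\lambda_t$ is nondecreasing in $t$ for every $i$. Then
\begin{equation}\label{eq:main}
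R(T)\le\frac{D^2\sqrt T}{2\lambda(1-\mu)}\sum_{i=1}^ds_{T,i}
+\frac{\mu dD^2G_\infty}{2\lambda(1-\mu)(1-\zeta)^2}
+\frac{\lambda}{(1-\mu)\sqrt{1-\nu}}\sum_{i=1}^d\sum_{t=1}^T\frac{|g_{t,i}|}{\sqrt t}.
\end{equation}
With $g_{1:T,i}:=(g_{1,i},\dots,g_{T,i})$, the last term is at most each of
\begin{equation}\label{eq:third}
\frac{\lambda\sqrt{1+\ln T}}{(1-\mu)\sqrt{1-\nu}}\sum_{i=1}^d\|g_{1:T,i}\|_2
\qquad\text{and}\qquad
\frac{2\lambda dG_\infty\sqrt T}{(1-\mu)\sqrt{1-\nu}}.
\end{equation}
\end{theorem}

Both bounds in Theorem~1 of Ref.~\cite{laprop} follow. Their first two terms are those of Equation~\ref{eq:main}. Their third terms are those of Equation~\ref{eq:third} with the denominator $\sqrt{1-\nu}$ replaced by $(1-\nu)^{3/2}$ and by $1-\nu$, respectively. At $\nu=0.999$, our third terms are thus smaller by factors of $1000$ and about $32$.

The proof is shorter because of the form of its error term. The original proof arrives at the remainders $\lambda_ts_tm_t^2$ and $\lambda_ts_tm_{t-1}^2$. It pays for the bound on the momentum twice, and then has to unroll $s_t$ to reach the gradients. Our only remainder is $\lambda_tg_tm_t/c_t$, which already contains the gradient. Table~\ref{tab:compare} compares the two proofs step by step.

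\begin{table}[ht]
\centering\small
\caption{How each term of the regret bound is obtained.}\label{tab:compare}
\medskip
\begin{tabular}{l|p{0.45\textwidth}|p{0.33\textwidth}}
term & proof in Ref.~\cite{laprop} & this proof\\ \hline
first & sum by parts, then replace coefficients of unknown sign by nonnegative ones & sum by parts; the coefficients are already nonnegative\\ \hline
second & split the cross term by Young's inequality and pass one part to the third term & bound the previous step by $D$\\ \hline
third & bound and merge two quadratic remainders, apply Cauchy--Schwarz, unroll $n_t$, exchange a double sum & bound $|m_t|$ and apply Cauchy--Schwarz
\end{tabular}
\end{table}

The argument also avoids a difficulty with the bias correction. The original proof uses $m_t^2/c_t\le1/(1-\nu)$, which it takes from a bound proved for constant momentum. With a decaying momentum and $c_t=1-\mu^t$, this inequality can fail: for $\nu=0$, $\mu=0.9$, $\zeta=1/2$ and $g_1,g_2>0$, one finds $m_2=0.595$ and $c_2=0.19$, so that $m_2^2/c_2>1$. Theorem~\ref{thm:main} shows that the regret bound holds for this choice of $c_t$ nevertheless.

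Lastly, the statement in Ref.~\cite{laprop} imposes the distance bound $D$ on the iterates, while its proof also applies it to $\theta_t-\theta^*$. We have made this convention explicit, and some condition on $\theta^*$ is necessary in general (see appendix~\ref{app:comp}). The original statement can also be read as concerning one fixed loss and the whole infinite trajectory. In that case no condition on $\theta^*$ is needed.

\begin{proposition}\label{prop:comp}
(Fixed loss) Let $\ell_t=\ell$ for all $t\ge1$, and let $\theta^*$ be a global minimizer of $\ell$. Assume the hypotheses of Theorem~\ref{thm:main} for every $T$, except that the distance bound $D$ is required only between iterates. Then the conclusions of Theorem~\ref{thm:main} still hold.
\end{proposition}

\section{Conclusion}

We have derived the \laprop\ regret bound, with a smaller third term, from one identity and three direct estimates. The theorem retains the assumptions that the iterates stay bounded and that $s_t/\lambda_t$ is nondecreasing. These are conditions on the trajectory, and the algorithm does not enforce them.

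\appendix
\section{Mathematical Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:avg}}

By Equation~\ref{eq:s}, $s_t^2$ is a convex combination of $g_1^2,\dots,g_t^2$ in which $g_t^2$ has weight at least $1-\nu$. Hence $s_t\le G_\infty$ and $|g_t/s_t|\le1/\sqrt{1-\nu}$. Since $m_0=0$ and $m_t$ is a convex combination of $m_{t-1}$ and $g_t/s_t$, the bound on $m_t$ follows by induction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a coordinate. Equation~\ref{eq:m} says that $g_t=s_t(m_t-\mu_tm_{t-1})/(1-\mu_t)$ and $x_t-x_{t+1}=\lambda_tm_t/c_t$. Substituting these into the first and second terms of Equation~\ref{eq:split}, respectively, gives
\begin{equation}\label{eq:identity}
g_tx_t=\underbrace{\frac{s_tm_tx_{t+1}}{1-\mu_t}}_{A_t}
\;-\;\underbrace{\frac{\mu_ts_tm_{t-1}x_{t+1}}{1-\mu_t}}_{B_t}
\;+\;\underbrace{\frac{\lambda_tg_tm_t}{c_t}}_{C_t}.
\end{equation}

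\paragraph{First term.} Put $w_t:=c_ts_t/\lambda_t$, $w_0:=0$ and $V_t:=\frac{x_t^2}{2(1-\mu_t)}$. Then $w_t$ is nondecreasing and $0\le V_t\le\frac{D^2}{2(1-\mu)}$. From $(a-b)b\le(a^2-b^2)/2$ and $\mu_{t+1}\le\mu_t$,
\[
A_t=w_t\,\frac{(x_t-x_{t+1})\,x_{t+1}}{1-\mu_t}\le w_t\,(V_t-V_{t+1}).
\]
Summing by parts and dropping $-w_TV_{T+1}$, we obtain
\[
\sum_{t=1}^TA_t\le\sum_{t=1}^T(w_t-w_{t-1})V_t\le\frac{D^2w_T}{2(1-\mu)}\le\frac{D^2\sqrt T\,s_T}{2\lambda(1-\mu)}.
\]

\paragraph{Second term.} We have $m_0=0$. For $t\ge2$, the previous step has length at most $D$, so
\[
|m_{t-1}|=\frac{c_{t-1}|\theta_t-\theta_{t-1}|}{\lambda_{t-1}}\le\frac{D\sqrt{t-1}}{\lambda}\le\frac{Dt}{2\lambda},
\]
where the last inequality is equivalent to $(t-2)^2\ge0$. With $s_t\le G_\infty$ and $|x_{t+1}|\le D$, this gives
\[
\sum_{t=1}^T|B_t|\le\frac{\mu D^2G_\infty}{2\lambda(1-\mu)}\sum_{t=1}^\infty t\zeta^{t-1}=\frac{\mu D^2G_\infty}{2\lambda(1-\mu)(1-\zeta)^2}.
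\]

\paragraph{Third term.} Since $|m_t|\le1/\sqrt{1-\nu}$ and $c_t\ge1-\mu$,
\[
C_t\le\frac{\lambda}{(1-\mu)\sqrt{1-\nu}}\,\frac{|g_t|}{\sqrt t}.
\]

Adding the three estimates over all coordinates and using Equation~\ref{eq:convex} proves Equation~\ref{eq:main}. Finally, $\sum_{t\le T}|g_t|/\sqrt t$ is at most $\sqrt{1+\ln T}\,\|g_{1:T}\|_2$ by Cauchy--Schwarz, and at most $2G_\infty\sqrt T$ because $\sum_{t\le T}1/\sqrt t\le2\sqrt T$. This gives Equation~\ref{eq:third}. \qed

\subsection{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

Theorem~\ref{thm:main} applies with $D+\|\theta_1-\theta^*\|_\infty$ in place of $D$. It gives $R(T)=O(\sqrt T)$, and therefore $\inf_t\ell(\theta_t)=\ell(\theta^*)$. The closure of $\{\theta_t:t\ge1\}$ is compact and has diameter at most $D$. By continuity of $\ell$, it contains a point $\bar\theta$ with $\ell(\bar\theta)=\ell(\theta^*)$. Replacing $\theta^*$ by $\bar\theta$ does not change $R(T)$, and Theorem~\ref{thm:main} now applies with $D$ itself. \qed

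\medskip
For varying losses, or for a finite run, the condition on $\theta^*$ cannot be dropped. Let $h(z)=z^2/2$ for $|z|\le1$ and $h(z)=|z|-1/2$ otherwise. Take $d=\lambda=1$, $\mu=\nu=0$, $\theta_1=0$ and $\ell_t(\theta)=h(\theta+4(-1)^t)$. By induction, $g_t=(-1)^t$, $s_t=1$ and $\theta_{t+1}=\sum_{j\le t}(-1)^{j+1}/\sqrt j\in[0,1]$. All the other hypotheses thus hold with $D=G_\infty=1$. The minimizer $\theta^*=4$ of $\ell_1$ gives $R(1)=7/2$, whereas the two bounds of Ref.~\cite{laprop} equal $3/2$ and $5/2$. Stopping after one step gives the same example with a single loss.

\section{Extensions}\label{app:ext}

\subsection{Positive $\epsilon$}

Suppose that Equation~\ref{eq:m} divides by $s_t+\epsilon$ with $\epsilon>0$. The bound on $m_t$ is unaffected, and $(s_t+\epsilon)/\lambda_t$ is still nondecreasing. The same proof therefore gives Theorem~\ref{thm:main} with $s_{T,i}+\epsilon$ in the first term and $G_\infty+\epsilon$ in the second.

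\subsection{Slower Momentum Decay}

Geometric decay was used only to sum $B_t$. For any nonincreasing schedule $\mu=\mu_1\ge\mu_2\ge\dots\ge0$, we may instead bound $m_{t-1}$ by Proposition~\ref{prop:avg}. Equation~\ref{eq:main} then holds with its second term replaced by
\[
\frac{dDG_\infty}{(1-\mu)\sqrt{1-\nu}}\sum_{t=2}^T\mu_t.
\]
In particular, the schedule $\mu_t=\mu/\sqrt t$ already gives $R(T)=O(\sqrt T)$.

\end{document}
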